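# Envelope Quantile Regression without Linearity or an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Envelope quantile regression assumes that a conditional quantile depends on $p$ predictors only through a reducing subspace of their covariance matrix. For a linear model with fixed $p$, this can lower the asymptotic variance by a constant factor. We show that, for an unknown link and large $p$, it lowers the exponent of the required sample size. Suppose the envelope has fixed dimension, the predictors are centered with sub-exponential marginals, and the eigenvalues near the material ones are no more crowded than in an evenly spaced spectrum. Then, for any $\delta>0$, a semidefinite program is consistent in check loss for polynomial links of degree $2\ell$ with $n=p^{2\ell/(\ell+1)+\delta}$ observations. Order $p^2$ observations suffice for every fixed continuous link of polynomial growth. Conversely, take normal predictors with a well-conditioned, evenly spread spectrum, and $p\le n\ll p^2$. We embed every isotropic single-index problem of dimension $(p^2/n)^{1-\delta}$ in this envelope model. Under a standard hardness conjecture, the exponent $2\ell/(\ell+1)$ is therefore optimal for polynomial-time methods, whereas the exponent $\ell$ is needed without the envelope. For the linear model in the same setting, with $p^s$ unlabeled observations and $1<s<2$, we prove without any conjecture that the number of responses needed has exponent exactly $2-s$.

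**Key words and phrases:** Average-case reduction, envelope model, quantile regression, sample eigenvectors, single-index model.

## 1. Introduction

The envelope of Cook, Li and Chiaromonte (2010) links a regression parameter to the eigenspaces of a covariance matrix. Cook, Helland and Su (2013) used this link to reduce the predictors in a linear model. Ding, Su, Zhu and Wang (2021) freed the idea from the likelihood. Their envelope quantile regression (EQR) is asymptotically at least as efficient as standard quantile regression, with no parametric assumption on the errors. Zhou, Cook and Zou (2024) proved a parallel result for Huber regression, and Zhang, Lee and Shao (2020) defined envelopes for nonlinear mean regression.

In these works, the number of predictors is fixed. High-dimensional results rely on further structure, such as abundant signal (Cook and Forzani (2019)) or sparsity (Zhu and Su (2020)), and Ding et al. (2021) leave high-dimensional EQR open. Their defining condition, moreover, makes no reference to linearity. This raises a basic question: how much is the envelope condition alone worth when $p$ is large and the link is unknown?

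Without an envelope, unknown links are expensive. A Gaussian single-index model can be estimated from about $p$ observations by exhaustive search. Polynomial-time methods appear to need $p^{k/2}$, where the generative exponent $k$ can be arbitrarily large (Damian et al. (2024); Damian, Lee and Bruna (2025); Latourelle-Vigeant and Misiakiewicz (2026)). This cost is known to fall when the index is aligned with directions of dominant variance (Mousavi-Hosseini et al. (2023); Ba et al. (2023); Braun, Ha Quang and Imaizumi (2025)). An envelope offers no such spike. Its eigenvalues may lie in the middle of the spectrum, at distance $1/p$ from their neighbors.

We show that the envelope still gives a polynomial gain. For an evenly spread spectrum, $N$ predictor vectors reduce the dimension of the problem from $p$ to about $\max(1,p^2/N)$. There are three contributions.

First, we construct a convex estimator that attains this reduction, up to logarithms. It requires an envelope of fixed dimension and centered predictors with sub-exponential marginals. The coordinates may be dependent or discrete, and the conditional law of the response is unrestricted apart from one quantile. Polynomial links of degree $2\ell$ need $p^{2\ell/(\ell+1)+\delta}$ observations. For small $\delta$, this is less than $p^2$ whatever the degree.

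Second, for normal predictors with a well-conditioned spectrum, we prove that the reduction cannot be improved by a power. The given spectrum is statistically indistinguishable from one in which the material eigenvalue has multiplicity $(p^2/N)^{1-\delta}$, provided that $p\le N\ll p^2$. This holds for every conditional law of the response given the material direction, and it uses no conjecture.

Third, we deduce lower bounds with matching exponents. They are unconditional for the linear EQR model with unlabeled data. For nonlinear links, they concern polynomial-time methods and assume the conjectured hardness of the isotropic single-index model.

Several tools have predecessors. The spreading of an eigenvector over a narrow spectral window is known for deformed Wigner matrices (Allez and Bouchaud (2014); von Soosten and Warzel (2019); Benigni (2020)). Knowles and Yin (2017) give local laws for sample covariance matrices built from independent coordinates. Our Lemma 1 needs no such independence, and it uses a resolvent martingale in the spirit of von Soosten and Warzel. The estimator uses the square flattening of tensors (Mu et al. (2014); see also Barak and Moitra (2016)). Fanizza, O'Donnell and Wadhwa (2026) use moment matching to make the spectra of certain random quantum states indistinguishable. Expansions of orthogonal matrix integrals are studied by Collins, Guionnet and Maurel-Segala (2009). We prove the finite-sample version that we need by a recursion like that of Lüscher (2010).

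Section 2 describes the model, and Section 3 states the results. Section 4 treats computation and estimation of the subspace. Section 5 gives examples, and Section 6 discusses what remains open. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or operator norm, $P_{\mathcal S}$ for the projection onto $\mathcal S$, and TV for total variation distance. The constants $c,C>0$ depend only on quantities declared fixed. Algorithms may be randomized, use real arithmetic, and use stored constants that depend on the dimension.

## 2. The Model

### 2.1. A brief review of EQR

Let $Y$ be a real response, and let $X\in\mathbb R^p$ have covariance matrix $\Sigma$. Fix $\tau\in(0,1)$, and write $Q_Y(\tau|X)$ for the conditional quantile. Ding et al. (2021, equation (2.4)) assume that some subspace $\mathcal S$ satisfies

$$
\text{(i) } Q_Y(\tau|X)=Q_Y(\tau|P_{\mathcal S}X),\qquad \text{(ii) } \operatorname{Cov}\{P_{\mathcal S}X,(I-P_{\mathcal S})X\}=0. \tag{2.1}
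$$

They also take $Q_Y(\tau|X)$ to be linear, and they fit the model by the generalized method of moments with order $p^2$ moment conditions.

### 2.2. EQR with an unknown link

We keep (2.1) and drop linearity. Let $u=\dim\mathcal S$. By (ii), $\mathcal S$ has an orthonormal basis $\Gamma=(w_1,\dots,w_u)$ of eigenvectors of $\Sigma$. The model is therefore

$$
Q_Y(\tau|X)=g(\Gamma^\top X),\qquad \Sigma w_k=\lambda_kw_k,\quad k=1,\dots,u, \tag{2.2}
$$

with $g$, $\Gamma$ and $\Sigma$ unknown. The eigenvalues $\lambda_1,\dots,\lambda_p$ are not ordered by size, and we call the first $u$ material. The other quantiles of $Y$ may depend on all of $X$.

We observe $N$ copies $\tilde X_i$ of $X$ and $n$ copies $(X_i,Y_i)$ of $(X,Y)$, all independent, with $N\ge\max(n,p)$. An ordinary sample, split in half, gives $N=n$. Larger $N$ covers unlabeled data.

Let $\rho_\tau(y)=y\{\tau-1(y<0)\}$ and $\mathcal R(f)=E\{\rho_\tau(Y-f(X))-\rho_\tau(Y)\}$. This risk needs no moment of $Y$. The excess risk is

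$$
\mathcal E(f)=\mathcal R(f)-\mathcal R\{Q_Y(\tau|\cdot)\}=E\int_{Q_Y(\tau|X)}^{f(X)}\{F_Y(y|X)-\tau\}\,dy\ge0. \tag{2.3}
$$

We call $\hat f$ *consistent* if $\mathcal E(\hat f)\to0$ in probability.

## 3. Theoretical Results

Fix $K\ge1$ and $a\in(0,1]$. We use the following conditions.

**(C1)** $EX=0$, and $E\exp(|v^\top X|/K)\le2$ for every unit vector $v$.

**(C2)** For $k\le u$ and $\eta>0$, $\#\{j:|\lambda_j-\lambda_k|\le\eta\}\le K(1+p\eta^a)$.

**(C3)** All eigenvalues lie in $[1/K,K]$, and $\#\{j:|\lambda_j-\lambda_1|\le\eta\}\ge p\eta^a/K$ for $0<\eta\le1$.

An evenly spaced spectrum satisfies (C2) and (C3) with $a=1$. Smaller $a$ allows eigenvalues to accumulate near the material ones. Condition (C3) is used only for lower bounds. Define

$$
m_*=\max\Big\{1,\;p\Big(\frac pN\Big)^{a/(2-a)}\Big\},\qquad \alpha(\ell)=\frac{2\ell}{2-a+a\ell}. \tag{3.1}
$$

For $a=1$, these are $\max(1,p^2/N)$ and $2\ell/(\ell+1)$. Informally, the $m$ eigenvalues nearest to $\lambda_1$ occupy an interval of width $(m/p)^{1/a}$, and an $m$-dimensional sample covariance matrix has error $(m/N)^{1/2}$. The two agree at $m=m_*$. When $N=n$, the equation $n=m_*^\ell$ has the solution $n=p^{\alpha(\ell)}$.

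### 3.1. The estimator and its risk

Let $S=N^{-1}\sum_i\tilde X_i\tilde X_i^\top$. The first result locates a population eigenvector among the eigenvectors of $S$. It holds for any spectrum.

**Lemma 1.** *Assume (C1), and let $N\ge p$ exceed a constant depending on $K$. Let $\Sigma w=\lambda w$, $\|w\|=1$ and $0<\eta\le1$. Put*

$$
d=\sum_{j=1}^p\frac{\eta}{\{(\lambda_j-\lambda)^2+\eta^2\}^{1/2}},
$$

*and suppose $d\log^3N\le N\eta^2$. Let $\Pi$ be the spectral projection of $S$ for $[\lambda-\eta,\lambda+\eta]$. With probability at least $1-C/\log N$,*

$$
\operatorname{rank}\Pi\le2d\log N,\qquad \|(I-\Pi)w\|^2\le\frac{Cd\log^2N}{N\eta^2}.
$$

For $a=1$, the lemma permits $\eta$ of order $p/N$, up to logarithms. The Davis–Kahan theorem would require the much larger width $(p/N)^{1/2}$.

The material eigenvalues are unknown, so we let the response select them. Order the eigenvectors $\hat v_1,\dots,\hat v_p$ of $S$ by their eigenvalues. A *window* is a set of $\min(m,p)$ consecutive indices. Let $\mathcal J$ be the family of unions of $u$ windows, so that $|\mathcal J|\le p^u$. For $J\in\mathcal J$, let $V_J=(\hat v_j)_{j\in J}$, and put

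$$
\phi_J(x)=\binom{1}{V_J^\top x}^{\otimes\ell},\qquad \hat\Omega_J=I+\frac1n\sum_{i=1}^n\phi_J(X_i)\phi_J(X_i)^\top .
$$

The estimator $\hat f$ minimizes $n^{-1}\sum_i\rho_\tau\{Y_i-f(X_i)\}$, to within $1/N$, over the functions

$$
f=\sum_{J\in\mathcal J}\phi_J^\top(\Theta_J^+-\Theta_J^-)\phi_J,\qquad \Theta_J^\pm\succeq0,\qquad \sum_{J\in\mathcal J}\operatorname{tr}\{\hat\Omega_J(\Theta_J^++\Theta_J^-)\}\le\log N. \tag{3.2}
$$

**Theorem 1.** *Fix $u,\ell,K$ and $a$. Let $\Gamma$ consist of $u$ orthonormal eigenvectors of $\Sigma$, and assume (C1) and (C2). Suppose $N\to\infty$, $N\ge\max(n,p)$, $m\ge m_*\log^8N$ and $m^\ell\log^{2\ell+3}N\le n$. Let $q$ be a polynomial of degree at most $2\ell$ with coefficients bounded by $K$. Then, for any conditional law of $Y$ given $X$,*

$$
\mathcal R(\hat f)\le\mathcal R\{q(\Gamma^\top\cdot)\}+O_p\Big\{\Big(\frac{m^\ell}{n}\Big)^{1/2}\log^{\ell+3/2}N+\Big(\frac{m_*}{m}\Big)^{1/2}\log^3N\Big\}.
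$$

*The bound is uniform over these distributions and polynomials.*

**Corollary 1.** *Assume (2.2), (C1) and (C2), with $u$ fixed and $p\to\infty$. Take $m=\lceil n^{1/\ell}/\log^6N\rceil$.*

*(1) Let $g$ be a polynomial of fixed degree at most $2\ell$ with bounded coefficients. Then $\hat f$ is consistent if $n\ge(m_*\log^{14}N)^\ell$. In particular, it is consistent if $N=n\ge p^{\alpha(\ell)+\delta}$ for a fixed $\delta>0$.*

*(2) Let $N=n\ge p^{2/a}$, and let $\ell\to\infty$ sufficiently slowly, at a rate not depending on $g$. Then $\hat f$ is consistent for every fixed continuous $g$ of polynomial growth.*

*In both cases, $\hat f$ is computable in polynomial time.*

The proofs are in Sections A and B. The choice of $m$ uses no knowledge of the spectrum or of $a$.

### 3.2. Optimality

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and let $O$ be a Haar-distributed orthogonal matrix. Given $O$, draw $X_1,\dots,X_{3N}$ independently from $\mathcal N(0,O\Lambda O^\top)$. Write $\mathbb P_\Lambda$ for the joint law of $(w,X_1,\dots,X_{3N})$, where $w=Oe_1$ is the material direction. The factor 3 leaves room for both samples and a test point.

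**Theorem 2.** *Assume (C2) and (C3) with $u=1$. Suppose $N\ge p$, $m_*\to\infty$, and $m\le m_*^{1-\delta}$ for a fixed $\delta\in(0,1)$. Then there is a positive diagonal matrix $\Lambda'$, whose first $m$ diagonal entries all equal $\lambda_1$, such that*

$$
\mathrm{TV}(\mathbb P_\Lambda,\mathbb P_{\Lambda'})\to0 .
$$

The proof is in Section C. Because $w$ is part of the joint law, the conclusion persists after we attach responses drawn from any conditional law given $w^\top X_i$. Under $\Lambda'$, the material direction is uniform in an $m$-dimensional eigenspace, inside which condition (ii) says nothing. Section D turns this into a polynomial-time embedding of any isotropic single-index problem of dimension $m$.

For nonlinear links, we need a statement that the isotropic problem is hard. Let $T\sim\mathcal N(0,1)$.

**Conjecture $H_k$.** Let $h$ be a fixed smooth nonconstant function with values in a compact subset of $(0,1)$, such that $\operatorname{Cov}\{h(T),T^j\}=0$ for $1\le j<k$. Let $v$ be uniform on the unit sphere of $\mathbb R^m$. Let $Z_0,\dots,Z_n$ be independent $\mathcal N(0,I_m)$ vectors, and let $B_i$ be Bernoulli with mean $h(v^\top Z_i)$. Consider any sequence with $m\to\infty$ and $n\le m^{k/2-\delta}$, for a fixed $\delta>0$. No polynomial-time algorithm, given $(Z_i,B_i)_{i=1}^n$ and $Z_0$, returns $\hat h$ with $\hat h-h(v^\top Z_0)\to0$ in probability.

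This is the prediction form of the conjectured computational threshold for single-index models. Damian et al. (2024) support that threshold by statistical-query lower bounds for recovery and low-degree lower bounds for detection.

**Theorem 3.** *Assume (C2) and (C3) with $u=1$. Let $p\to\infty$, $N\ge\max(n,p)$ and $m_*\ge p^c$ for some $c>0$. Let $X\sim\mathcal N(0,O\Lambda O^\top)$, with $\Lambda$ known and $O$ Haar-distributed, and put $T=w^\top X/\sqrt{\lambda_1}$. Fix $\delta>0$.*

*(1) If $n\le m_*^{1-\delta}$, no estimator is consistent in the linear EQR model $Y=T+\varepsilon$, where $\varepsilon$ is independent standard normal noise.*

*(2) Let $k\ge3$, and assume $H_k$. There are a fixed polynomial $g$ of degree $k$ and conditional laws with $Q_Y(\tau|X)=g(T)$ for which no polynomial-time estimator is consistent when $n\le m_*^{k/2-\delta}$.*

*(3) Suppose condition (ii) of (2.1) is dropped, so that $T$ may be any standardized linear function of $X$. Then (1) and (2) hold in the worst case over $T$ with $p$ in place of $m_*$, even if $\Sigma$ is known.*

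The proof is in Section D. Part (1) matches Corollary 1 with $\ell=1$. Part (2), with $k=2\ell$, shows under $H_{2\ell}$ that $\alpha(\ell)$ is the exact polynomial-time exponent for an ordinary sample. Since $\alpha(\ell)\uparrow2/a$, the exponent in Corollary 1(2) is also optimal if $H_k$ holds for every $k$.

## 4. Estimation

The estimator requires no optimization over a Grassmann manifold.

**Step 1.** Diagonalize $S$, and form the features $\phi_J(X_i)$.

**Step 2.** Minimize the empirical check loss over (3.2).

Step 2 is a semidefinite program with at most $2p^u$ blocks. If $m^\ell\le n$, each block has order at most $(u+1)^\ell n$. In the variables $\hat\Omega_J^{1/2}\Theta_J^\pm\hat\Omega_J^{1/2}$, the feasible set consists of the block-diagonal positive semidefinite matrices with trace at most $\log N$. Because $\phi_J(X_i)^\top\hat\Omega_J^{-1}\phi_J(X_i)\le n$, the objective is Lipschitz in the Frobenius norm with constant at most $2p^un$. Projected subgradient descent therefore reaches accuracy $1/N$ in time polynomial in $N$, for fixed $u$ and $\ell\le\log N$. Upper bounds on $u$ and on the degree suffice.

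Under further conditions, $\hat f$ also recovers the subspace. Average $\nabla\hat f\,\nabla\hat f^\top$ over a diverging number of held-out predictor vectors. Let $\hat{\mathcal S}$ be the span of the $u$ leading eigenvectors of this average.

**Corollary 2.** *In the setting of Corollary 1(1), let $X$ be normal with $\Sigma\succeq I/K$, and let $E\{\nabla g\nabla g^\top(\Gamma^\top X)\}\succeq I_u/K$. Suppose the conditional density of $Y$ is at least $1/K$ within distance $1/K$ of its $\tau$-quantile. Then $\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|\to0$ in probability.*

## 5. Examples

Let $\Sigma=(r^{|i-j|})$ be the autoregressive correlation matrix, with fixed $0<r<1$. Its eigenvalues are $(1-r^2)/(1-2r\cos\theta_j+r^2)$, where $\theta_j=j\pi/p+O(1/p)$ (Grenander and Szegő (1958)). Conditions (C2) and (C3) hold with $a=1$ for a material eigenvalue bounded away from both ends of the spectrum. They hold with $a=1/2$ for the largest eigenvalue. Table 1 gives the resulting sample sizes for this spectrum with unknown eigenvectors.

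**Table 1.** Sample sizes for polynomial-time consistency, up to factors $p^{o(1)}$. Sufficiency in the last two columns is unconditional. Necessity in all three columns assumes $H_k$.

| Degree of link | No envelope (lower bound) | Envelope, $a=1/2$ | Envelope, $a=1$ |
|---|---|---|---|
| 4 | $p^2$ | $p^{8/5}$ | $p^{4/3}$ |
| 6 | $p^3$ | $p^2$ | $p^{3/2}$ |
| 10 | $p^5$ | $p^{5/2}$ | $p^{5/3}$ |
| All degrees | No fixed power | $p^4$ | $p^2$ |

Next, consider the linear EQR model with $a=1$ and $N=p^s$, where $1<s<2$. Then $p^{2-s+\delta}$ responses suffice for small $\delta>0$, and $p^{2-s-\delta}$ do not. For example, $p^{3/2}$ unlabeled vectors bring the number of responses down to about $p^{1/2}$, with no sparsity. Without the envelope, $p^{1-o(1)}$ responses are needed even if $\Sigma$ is known. None of these statements about the linear model uses a conjecture.

## 6. Discussion

Under the stated spectral conditions, the envelope replaces the dimension $p$ by $m_*$. Because $m_*$ shrinks as the sample grows, the sample-size exponent stays bounded however high the degree of the link.

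Our results identify exponents for consistency. We have not determined the logarithmic factors or the optimal error rate above the threshold. For odd degree $k\ge3$, Theorem 3 requires $m_*^{k/2}$ responses, whereas Corollary 1 uses $m_*^{(k+1)/2}$, and this gap remains. Spectra with $a>1$ are covered by the upper bound for $a=1$, but we do not claim that it is sharp for them. Finally, the running time is polynomial only for fixed $u$, and we have not studied numerical performance.

## Supplementary Material

### A. Proof of Lemma 1

Condition (C1) gives $\|v^\top X\|_{L^r}\le Cr\|v\|$ for $r\ge1$, and hence $\|\Sigma\|\le C$. By Minkowski's inequality, if $V$ has $j$ orthonormal columns, then

$$
\big\|\,\|V^\top X\|^2\big\|_{L^r}\le Cjr^2 . \tag{A.1}
$$

**Interpolation.** Take $r=2\log N$ in (A.1). Markov's inequality gives $P(\|X\|^2>Cp\log^2N)\le N^{-2}$. Put

$$
x_i=\tilde X_i1(\|\tilde X_i\|^2\le Cp\log^2N),\qquad \Delta_i=\frac{x_ix_i^\top-\Sigma}{N},\qquad S_i=\Sigma+\sum_{j\le i}\Delta_j .
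$$

Then $S_0=\Sigma$, and $S_N=S$ with probability at least $1-1/N$. By Cauchy–Schwarz, $\|E\Delta_i\|\le CN^{-2}$. The spectrum is bounded, so $d\ge cp\eta$. The hypothesis of the lemma thus gives $N\eta\ge cp\log^3N$. Consequently, $\|\Delta_i\|\le\eta/2$ for large $N$.

For $s\ge\eta$, define

$$
A_i(s)=\{(S_i-\lambda I)^2+s^2I\}^{-1},\qquad \Phi_i=\operatorname{tr}A_i(\eta)^{1/2}.
$$

Note that $\Phi_0=d/\eta\ge1$. Let $E_i$ denote expectation given $x_1,\dots,x_i$.

**One-step bound.** We claim that, for every real vector $v$ and every $s\ge\eta$,

$$
|v^\top\{E_iA_{i+1}(s)-A_i(s)\}v|\le\frac{C(1+\Phi_i)}{N^2\eta}\,v^\top A_i(s)v . \tag{A.2}
$$

Let $z=\lambda+s\sqrt{-1}$, $G=(S_i-zI)^{-1}$, $G'=(S_{i+1}-zI)^{-1}$, $\Delta=\Delta_{i+1}$ and $y=Gv$. Then $\operatorname{Im}G=sA_i(s)$ and $\|y\|^2=v^\top A_i(s)v$. The resolvent identity gives

$$
v^\top(G'-G)v=-y^\top\Delta y+y^\top\Delta G'\Delta y .
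$$

The first term has conditional mean at most $CN^{-2}\|y\|^2$ in modulus.

For the second term, let $R=A_i(s)^{1/4}$. The matrix $U=RG^{-1}R$ is unitary, $\|R\Delta R\|\le\|\Delta\|/s\le1/2$, and $G'=R(U+R\Delta R)^{-1}R$. The second term is therefore at most $2\|R\Delta y\|^2$ in modulus. With $x=x_{i+1}$,

$$
N^2E_i\|R\Delta y\|^2\le2E_i(|x^\top y|^2\,x^\top R^2x)+2\|R\Sigma y\|^2\le C\operatorname{tr}(R^2)\|y\|^2 .
$$

The last step expands $R^2$ in its eigenbasis and uses Cauchy–Schwarz with the fourth-moment bound from (C1). Since $\operatorname{tr}R^2\le\Phi_i$, taking imaginary parts and dividing by $s$ proves (A.2).

**Stopping.** Let $\nu$ be the first $i$ with $\Phi_i>\Phi_0\log N$, or $N$ if there is none. For $i<\nu$, the factor in (A.2) is at most

$$
\gamma=\frac{Cd\log N}{N^2\eta^2},\qquad\text{and}\qquad N\gamma\le C .
$$

We have the identity

$$
\Phi_i=\frac2\pi\int_0^\infty\operatorname{tr}A_i\big\{(\eta^2+t^2)^{1/2}\big\}\,dt .
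$$

Summing (A.2) over an orthonormal basis and integrating gives $E_i\Phi_{i+1}\le(1+\gamma)\Phi_i$ on $\{i<\nu\}$. Hence $E\Phi_\nu\le C\Phi_0$. With probability at least $1-C/\log N$, we therefore have $\nu=N$ and $\Phi_N\le\Phi_0\log N$.

Next, let $\psi_i=1-\eta^2w^\top A_i(\eta)w$. Then $0\le\psi_i\le1$ and $\psi_0=0$. By (A.2), $E\psi_\nu\le N\gamma$. Thus $\psi_\nu\le N\gamma\log N$ with probability at least $1-1/\log N$.

When $S_N=S$, the spectral theorem gives $\operatorname{rank}\Pi\le\sqrt2\,\eta\Phi_N$ and $\|(I-\Pi)w\|^2\le2\psi_N$. The lemma follows. ∎

### B. Proofs of Theorem 1 and Corollaries 1 and 2

**Proof of Theorem 1.**

*Step 1: a good union of windows.* We show that, with probability tending to one, some $J\in\mathcal J$ has a projection $P=V_JV_J^\top$ such that

$$
\max_{k\le u}\|(I-P)w_k\|^2\le C(m_*/m)\log^6N . \tag{B.1}
$$

This is trivial if $m\ge p$. Otherwise, define $\eta$ by $p\eta^a=m/\log^3N$, so that $p^{-1/a}\le\eta\le1$. Group the eigenvalues by their dyadic distance from $\lambda_k$. By (C2) and $a\le1$,

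$$
d\le\sum_{0\le r\le C\log N}2^{1-r}K(1+p2^{ra}\eta^a)\le Cp\eta^a\log N=\frac{Cm}{\log^2N}.
$$

Since $p/N\le(m_*/p)^{(2-a)/a}$ and $(2-a)/a\ge1$,

$$
\frac d{N\eta^2}\le C\log N\Big(\frac{m_*\log^3N}{m}\Big)^{(2-a)/a}\le\frac{Cm_*\log^4N}{m}\le\frac C{\log^4N}.
$$

Lemma 1 therefore applies to each $w_k$, and it gives a projection of rank at most $m$. The corresponding indices are consecutive, so they lie in one window. The union of these $u$ windows satisfies (B.1).

From now on, condition on a first sample for which (B.1) holds.

*Step 2: a comparison function.* Put $f_0(x)=q(\Gamma^\top Px)$. We have $|q(s)-q(t)|\le C\|s-t\|(1+\|s\|+\|t\|)^{2\ell-1}$. Since $\rho_\tau$ is 1-Lipschitz, (C1), Cauchy–Schwarz and (B.1) give

$$
\mathcal R(f_0)-\mathcal R\{q(\Gamma^\top\cdot)\}\le C(m_*/m)^{1/2}\log^3N . \tag{B.2}
$$

Let $\Omega_J=I+E\phi_J(X)\phi_J(X)^\top$. Each monomial of $f_0$ is a product of $2\ell$ factors chosen from $1,w_1^\top Px,\dots,w_u^\top Px$. It can thus be written as $(b_1^\top\phi_J)(b_2^\top\phi_J)$, where $\|b_j\|\le1$ and, by Hölder's inequality, $E(b_j^\top\phi_J)^2\le C$. Hence $b_j^\top\Omega_Jb_j\le C$. The identity $4st=(s+t)^2-(s-t)^2$ then gives

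$$
f_0=\phi_J^\top(\Theta^+-\Theta^-)\phi_J,\qquad \Theta^\pm\succeq0,\qquad \operatorname{tr}\{\Omega_J(\Theta^++\Theta^-)\}\le C. \tag{B.3}
$$

*Step 3: a random matrix bound.* We use the argument of Rudelson (1999). Let $\Xi_i$ be block diagonal, with blocks $\Omega_J^{-1/2}\phi_J(X_i)\phi_J(X_i)^\top\Omega_J^{-1/2}$ for $J\in\mathcal J$. These matrices are independent and positive semidefinite, and $\|E\Xi_i\|\le1$. Their order $D$ satisfies $\log(2D)\le C\log N$.

We have $\|\Xi_i\|\le\max_J(1+\|V_J^\top X_i\|^2)^\ell$, and there are at most $N^{u+1}$ pairs $(i,J)$. Bounding the maximum through $L^{\log N}$ norms and using (A.1) gives

$$
E\max_i\|\Xi_i\|\le C(m\log^2N)^\ell .
$$

Let $\epsilon_i$ be independent random signs, and put $r_n=E\|n^{-1}\sum_i\epsilon_i\Xi_i\|$. By symmetrization, $E\|n^{-1}\sum_i(\Xi_i-E\Xi_i)\|\le2r_n$. The matrix Khintchine inequality (Tropp (2015), Chapter 4) states that

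$$
E_\epsilon\Big\|\sum_i\epsilon_i\Xi_i\Big\|\le\Big\{2\log(2D)\Big\|\sum_i\Xi_i^2\Big\|\Big\}^{1/2}.
$$

Using $\Xi_i^2\preceq\|\Xi_i\|\Xi_i$ and Cauchy–Schwarz, we obtain

$$
r_n\le C\zeta^{1/2}(1+2r_n)^{1/2},\qquad \zeta=\frac{m^\ell\log^{2\ell+1}N}{n}\le\frac1{\log^2N}.
$$

Thus $r_n\le C\zeta^{1/2}\to0$. In particular, with probability tending to one,

$$
\tfrac12\Omega_J\preceq\hat\Omega_J\preceq\tfrac32\Omega_J\quad\text{for all }J\in\mathcal J. \tag{B.4}
$$

*Step 4: the risk.* Define $\mathcal F$ as in (3.2), with $\Omega_J$ in place of $\hat\Omega_J$ and $2\log N$ in place of $\log N$. On the event (B.4), $\mathcal F$ contains the feasible set, and $f_0$ is feasible for large $N$ by (B.3). Every $f\in\mathcal F$ satisfies

$$
\Big|\frac1n\sum_i\epsilon_if(X_i)\Big|\le2\log N\,\Big\|\frac1n\sum_i\epsilon_i\Xi_i\Big\| .
$$

The map $t\mapsto\rho_\tau(Y-t)-\rho_\tau(Y)$ is 1-Lipschitz and vanishes at zero. Let $\hat{\mathcal R}$ be the empirical version of $\mathcal R$. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) give

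$$
E\sup_{f\in\mathcal F}|\hat{\mathcal R}(f)-\mathcal R(f)|\le8r_n\log N .
$$

Therefore $\mathcal R(\hat f)\le\mathcal R(f_0)+O_p(\zeta^{1/2}\log N)$. Together with (B.2), this proves the theorem. All constants depend only on $u,\ell,K$ and $a$. ∎

**Proof of Corollary 1.** In (1), the condition on $n$ gives

$$
m_*\log^8N\le m\le2n^{1/\ell}/\log^6N .
$$

Theorem 1 applies with $q=g$, and its error is $O_p(\log^{-1/2}N)$. If $N=n\ge p^{\alpha(\ell)+\delta}$, then $m_*^\ell\le p^{\alpha(\ell)}\le n^{1-c}$, so the condition on $n$ holds.

For (2), let $\omega(t)=\exp\{-\|t\|/(uK)\}$. By (C1) and Hölder's inequality, $E\{1/\omega(\Gamma^\top X)\}\le2$. The functions $q\omega$, with $q$ a polynomial, are dense in $C_0(\mathbb R^u)$. Indeed, suppose a finite signed measure $\mu$ annihilates them. Then the Fourier transform of $\omega\mu$ is real analytic, and all of its derivatives vanish at zero, so $\mu=0$. Hence, for each $\varepsilon>0$, a single polynomial $q$ satisfies $E|(g-q)(\Gamma^\top X)|\le\varepsilon$ under every law obeying (C1).

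Here $m_*=1$. By the uniformity in Theorem 1, there is an increasing sequence $n_\ell$ such that, for $n\ge n_\ell$,

$$
P\big[\mathcal R(\hat f)>\mathcal R\{q(\Gamma^\top\cdot)\}+1/\ell\big]\le1/\ell
$$

for each $q$ with degree at most $2\ell$ and coefficients bounded by $\ell$. Any choice $\ell\to\infty$ with $n_\ell\le n$ and $\ell\le\log n$ gives consistency. The running time is bounded in Section 4. ∎

**Proof of Corollary 2.** Let $e=\hat f-g(\Gamma^\top\cdot)$, and take expectations over a new $X$. By (2.3) and the density bound, $\mathcal E(\hat f)\ge cE\min(e^2,1)$.

Since $e$ is a polynomial of degree at most $2\ell$, Gaussian hypercontractivity gives $Ee^4\le9^{2\ell}(Ee^2)^2$. The Paley–Zygmund inequality then gives $E\min(e^2,1)\ge c\min(Ee^2,1)$, so $Ee^2=o_p(1)$. The Hermite expansion of $e$ gives $E\|\nabla e\|^2\le2\ell K\,Ee^2=o_p(1)$.

By Markov's inequality and the law of large numbers, the held-out average differs from $\Gamma E(\nabla g\nabla g^\top)\Gamma^\top$ by $o_p(1)$ in operator norm. The Davis–Kahan theorem completes the proof. ∎

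### C. Proof of Theorem 2

We first show that an orthogonal matrix integral is nearly determined by a few power sums.

**Lemma 2.** *Fix $L\ge1$, and let $M\ge3$. For a diagonal $A$ and a symmetric $W$, both of order $M$, put*

$$
F_A(W)=\log E\exp\{\operatorname{tr}(AO^\top WO)\},
$$

*where $O$ is Haar-distributed on $SO(M)$. Suppose $A$ and $A'$ are diagonal, $\operatorname{tr}A^r=\operatorname{tr}A'^r$ for $r\le L$, and $\max(\|A\|,\|A'\|)\|W\|\le\sigma$. Then*

$$
|F_A(W)-F_{A'}(W)|\le C_LM\sigma\Big(\frac{\sigma\log M}{M}\Big)^L .
$$

**Proof.**

*The inverse Laplacian.* Give $SO(M)$ the bi-invariant metric $\langle U,V\rangle=\operatorname{tr}(U^\top V)/2$. Its Ricci curvature is $\kappa=(M-2)/2$, and its diameter is at most $\pi(M/2)^{1/2}$. Let $\Delta$ be the Laplacian, and let $P_t=e^{t\Delta}$. The reverse Poincaré inequality (Bakry, Gentil and Ledoux (2014), Theorem 4.7.2) gives

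$$
|\nabla P_tf|^2\le\frac{\kappa}{e^{2\kappa t}-1}\|f\|_\infty^2 .
$$

Hence $\|P_tf-Ef\|_\infty\le\pi Me^{-\kappa t}\|f\|_\infty$ for $t\ge1/\kappa$. The bound $2\|f\|_\infty$ holds for all $t$. Define $\mathcal Gf=\int_0^\infty(P_tf-Ef)\,dt$. Splitting the integral at $\log(\pi M)/\kappa$ gives, for smooth $f$,

$$
\Delta\mathcal Gf=Ef-f,\qquad \|\mathcal Gf\|_\infty\le\frac{C\log M}{M}\|f\|_\infty .
$$

For skew-symmetric $U$, let $D_Uf(O)=\frac d{dt}f(Oe^{tU})|_{t=0}$. Let $|f|_s$ be the supremum of $\|D_{U_1}\cdots D_{U_j}f\|_\infty$ over $0\le j\le s$ and over matrices $U_i$ of *operator* norm at most one. The operator $\mathcal G$ commutes with right translations, and hence with every $D_U$. Therefore

$$
|\mathcal Gf|_s\le\frac{C\log M}{M}|f|_s . \tag{C.1}
$$

*A recursion.* Put $W_O=O^\top WO$ and $H(O)=\operatorname{tr}(AW_O)$. Since $D_UW_O=W_OU-UW_O$, we have $|H|_s\le2^sM\sigma$. Also $D_UH=\langle V,U\rangle$, where $V=2(W_OA-AW_O)$. Any derivative of $V$ of order $j$, in directions of operator norm at most one, is skew-symmetric with operator norm at most $2^{j+2}\sigma$.

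Define

$$
\mathcal Tf(O)=\langle\nabla H,\nabla\mathcal Gf\rangle(O)=D_U\mathcal Gf(O)\big|_{U=V(O)} .
$$

The expression $D_U\mathcal Gf$ is linear in $U$. Leibniz's rule and (C.1) thus give

$$
|\mathcal Tf|_s\le\sum_{j=0}^s\binom sj2^{j+2}\sigma\,|\mathcal Gf|_{s+1}\le C3^s\,\frac{\sigma\log M}{M}\,|f|_{s+1}.
$$

Iterating this inequality yields

$$
\|\mathcal T^LH\|_\infty\le C_LM\sigma(\sigma\log M/M)^L . \tag{C.2}
$$

*The expansion.* Let $E_t$ denote expectation under the law with density proportional to $e^{tH}$. Integration by parts gives $E_t(\Delta\varphi+t\langle\nabla H,\nabla\varphi\rangle)=0$. With $\varphi=\mathcal Gf$, this reads $E_tf=Ef+tE_t\mathcal Tf$. For $F(t)=\log Ee^{tH}$, it follows that

$$
F'(t)=E_tH=\sum_{r=0}^{L-1}t^rE\mathcal T^rH+t^LE_t\mathcal T^LH .
$$

The last term is $O(t^L)$, so the sum is the Taylor polynomial of $F'$ at zero. After integration, $F(1)$ differs from $\sum_{r=1}^LF^{(r)}(0)/r!$ by at most the bound in (C.2).

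Finally, $EH^r$ is a polynomial of degree $r$ in the diagonal entries of $A$. It is symmetric in them, because a change of sign gives any permutation matrix determinant one. It is therefore a function of $\operatorname{tr}A,\dots,\operatorname{tr}A^r$. So the cumulants $F^{(r)}(0)$, $r\le L$, are the same for $A$ and $A'$. ∎

**Lemma 3.** *Let $A$ and $A'$ be diagonal of order $M\ge3$, with norms at most $b\le1/2$ and with $\operatorname{tr}A^r=\operatorname{tr}A'^r$ for $r\le L$. Suppose $Nb^2\le M\le N$. Let $\mathbb Q_A$ be the law of $N$ vectors that, given a Haar matrix $O\in SO(M)$, are independent $\mathcal N\{0,O(I-A)^{-1}O^\top\}$. Then*

$$
\mathrm{TV}(\mathbb Q_A,\mathbb Q_{A'})\le C_LM^2\{b(N/M)^{1/2}\log M\}^L+4e^{-M/2}.
$$

**Proof.** Call the vectors $y_1,\dots,y_N$, and put $W=(\sum_iy_iy_i^\top-NI)/2$. Relative to the standard normal law, $\mathbb Q_A$ has density $c_A\exp\{F_A(W)\}$ for a constant $c_A$.

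The singular values of an $N\times M$ standard normal matrix lie within $2\sqrt M$ of $\sqrt N$ with probability at least $1-2e^{-M/2}$ (Davidson and Szarek (2001), Theorem II.13). Also, $\|(I-A)^{-1}-I\|\le2b$ and $Nb\le(NM)^{1/2}$. So the event $\{\|W\|\le C(NM)^{1/2}\}$ has probability at least $1-2e^{-M/2}$ under both laws.

On this event, apply Lemma 2 with $\sigma=Cb(NM)^{1/2}\le CM$. The log density ratio is within

$$
\varepsilon=C_LM^2\{b(N/M)^{1/2}\log M\}^L
$$

of a constant. The two laws conditioned on the event thus have a density ratio in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Their total variation distance is at most $2\varepsilon$, and the lemma follows. ∎

**Proof of Theorem 2.** Fix an integer $L>8/\delta$, and define $b$ by $pb^a=m_*^{1-\delta/2}$. Since $m_*\le p$, we have $b\to0$. For $j\ge2$, put $x_j=(1-\lambda_1/\lambda_j)/b$.

By (C2) and (C3), there are constants $c_1,c_2>0$ such that, for each fixed $t\in(0,1]$ and all large $m_*$,

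$$
c_1pb^at^a\le\#\{j\ge2:|x_j|\le t\}\le c_2pb^at^a . \tag{C.3}
$$

Let $J=\{j\ge2:|x_j|\le1\}$ and $M=|J|$. Then $M\asymp m_*^{1-\delta/2}$, so $m=o(M)$. By (3.1),

$$
\frac{Nb^2}{M}\asymp\frac Npb^{2-a}=m_*^{-\delta(2-a)/(2a)}\le m_*^{-\delta/2}. \tag{C.4}
$$

*Creating a multiple eigenvalue.* Choose $\theta\in(0,1/2)$ with $c_2\theta^a\le c_1/2$. By (C.3), each set $\{j:\theta^{2s-1}<|x_j|\le\theta^{2s-2}\}$, for $s=1,\dots,L$, has at least $cM$ elements. From the $s$th set, choose a group $G_s$ on which $x_j$ has constant sign. We may take all $L$ groups to have the same size $M_0\ge cM$. Also choose a set $G_0$ of $m-1$ indices with $|x_j|\le\theta^{2L}$.

We move the points of $G_0$ to zero, and shift each $G_s$ by an amount $t_s$ to restore the first $L$ power sums. The required equations are

$$
\Psi_r(t):=\frac1{M_0}\sum_{s=1}^L\sum_{j\in G_s}\{(x_j+t_s)^r-x_j^r\}=y_r:=\frac1{M_0}\sum_{j\in G_0}x_j^r,\qquad r=1,\dots,L .
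$$

Here $\Psi(0)=0$ and $\|y\|\to0$. By multilinearity, $\det\Psi'(0)$ is $L!$ times the average of the Vandermonde determinants formed from one point of each group. These determinants have a common sign. Points in different groups are at least $\theta^{2L}$ apart, so $|\det\Psi'(0)|\ge c$.

The first two derivatives of $\Psi$ are bounded on the unit ball, and hence $\|\Psi'(0)^{-1}\|\le C$. For large $m_*$, the map $t\mapsto t-\Psi'(0)^{-1}\{\Psi(t)-y\}$ is therefore a contraction of a ball of radius $C\|y\|$ about zero. Its fixed point solves the equations.

Let $x_j'$, $j\in J$, be the resulting points, so that $|x_j'|\le2$. Put $\lambda_j'=\lambda_1/(1-bx_j')$ for $j\in J$, and $\lambda_j'=\lambda_j$ otherwise. Then $\Lambda'=\operatorname{diag}(\lambda_j')$ contains $\lambda_1$ at least $m$ times. Permuting its entries $2,\dots,p$ does not change $\mathbb P_{\Lambda'}$, so these copies can be placed first once the comparison below is made.

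*Comparing the laws.* Write $O=O_1O_2$. Here $O_1$ is Haar on $O(p)$, and $O_2$ is an independent Haar rotation of the coordinates in $J$. Then $w=O_1e_1$. Condition on $O_1$, and consider the vectors $O_1^\top X_i/\sqrt{\lambda_1}$.

Their coordinates outside $J$ have the same law under $\Lambda$ and $\Lambda'$, and are independent of those in $J$. The coordinates in $J$ have laws $\mathbb Q_A$ and $\mathbb Q_{A'}$, where $A=\operatorname{diag}(bx_j)$ and $A'=\operatorname{diag}(bx_j')$. Apply Lemma 3 with $2b$ and $3N$. By (C.4),

$$
\mathrm{TV}(\mathbb P_\Lambda,\mathbb P_{\Lambda'})\le Cm_*^{2-L\delta/4}\log^Lm_*+4e^{-M/2}\to0 .\qquad∎
$$

### D. Proof of Theorem 3

**The embedding.** Take $m=\lfloor m_*^{1-\delta'}\rfloor$. Choose $\delta'>0$ so small that $n=o(m)$ in part (1), and $n\le m^{k/2-\delta/2}$ in part (2). Let $\Lambda'$ be given by Theorem 2. Because $m_*\ge p^c$, we have $N\le p^{2/a}$, and both $p$ and $N$ are polynomial in $m$.

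Consider an isotropic problem with predictors $Z_i\sim\mathcal N(0,I_m)$ and a uniform unit vector $v$. Generate $N$ further standard normal vectors $Z_i$ to serve as unlabeled data. Draw a Haar matrix $O_0$ and independent vectors $Z_i'\sim\mathcal N(0,I_{p-m})$. Put

$$
X_i=O_0\Lambda'^{1/2}\binom{Z_i}{Z_i'},\qquad w=O_0\binom v0 .
$$

The $X_i$ can be computed without knowing $v$, and $w^\top X_i/\sqrt{\lambda_1}=v^\top Z_i$.

Write $v=Ue_1$, with $U$ Haar on $O(m)$. The matrix $\operatorname{diag}(U,I)$ commutes with $\Lambda'$, and $O_0\operatorname{diag}(U,I)$ is Haar-distributed. So the joint law of $w$ and the $X_i$ is a marginal of $\mathbb P_{\Lambda'}$.

Now attach responses whose conditional laws depend only on $v^\top Z_i$. By Theorem 2, the joint law of $w$, both samples and the test point $X_0$ is within $o(1)$, in total variation, of their law in the envelope model.

In both models below, the conditional density of $Y$ near $g(T)$ is bounded below, uniformly in $p$ and for $T$ in compact sets. By (2.3), consistency therefore implies $\hat f(X_0)-g(T_0)\to0$ in probability in the envelope model. For the embedded data, it follows that

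$$
\hat f(X_0)-g(v^\top Z_0)\to0\quad\text{in probability}. \tag{D.1}
$$

**Part (1).** Here $g(t)=t+z_\tau$, where $z_\tau$ is the standard normal quantile. Let $v_\perp$ be the component of $v$ orthogonal to the $n$ labeled vectors $Z_i$. Replacing $v_\perp$ by $-v_\perp$ preserves the joint law and leaves every input of the estimator unchanged. It changes the target by $2v_\perp^\top Z_0$. Hence

$$
P\{|\hat f(X_0)-g(v^\top Z_0)|\ge1\}\ge\tfrac12P(|v_\perp^\top Z_0|\ge1).
$$

Since $n=o(m)$, we have $\|v_\perp\|\to1$ in probability, and the right side has a positive limit. This contradicts (D.1).

**Part (2).** Let $F_0$ be the logistic distribution function, shifted so that $F_0(0)=\tau$. The function $\chi(y)=\int_0^y\{F_0(t)-\tau\}\,dt$ is convex and Lipschitz, and it grows linearly in both directions. Thus $E\chi\{g(T)\}$ attains its minimum over monic polynomials $g$ of degree $k$. At a minimizer,

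$$
E\big[\{F_0(g(T))-\tau\}T^j\big]=0,\qquad 0\le j<k .
$$

Put $\gamma=\min(\tau,1-\tau)/2$ and

$$
h(t)=\tau-\gamma\{F_0(g(t))-\tau\}.
$$

This function takes values in $[\gamma,1-\gamma]$ and meets the requirements of $H_k$.

Given $T$, draw a Bernoulli variable $B$ with mean $h(T)$, and let $R=\max\{p,2|g(T)|\}$. With probability $\gamma/(1+\gamma)$, draw $Y$ from $F_0$. Otherwise, put $Y=-R$ if $B=1$, and $Y=R$ if $B=0$. For $|y|<R$,

$$
P(Y\le y\mid X)=\frac{\gamma F_0(y)+h(T)}{1+\gamma}=\tau+\frac\gamma{1+\gamma}\{F_0(y)-F_0(g(T))\}.
$$

Hence $Q_Y(\tau|X)=g(T)$, and the density bound used for (D.1) holds.

The probability that $2|g(T)|>p$ decays faster than any power of $p$. So $R=p$ for all $n$ observations, with probability tending to one. Up to an error $o(1)$ in total variation, the responses can therefore be generated from the labels $B_i$ alone.

Suppose a consistent polynomial-time estimator exists. By (D.1),

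$$
\hat h=\tau-\gamma\{F_0(\hat f(X_0))-\tau\}
$$

satisfies $\hat h-h(v^\top Z_0)\to0$ in probability. It is computed in time polynomial in $m$, which contradicts $H_k$.

**Part (3).** Take $m=p$, $X_i=\Sigma^{1/2}Z_i$ and $T=v^\top\Sigma^{-1/2}X$. This embedding is exact, and the arguments for parts (1) and (2) apply unchanged. ∎
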